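# Accelerated Convergence of Acc-Sinkhorn without Assumptions on Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acc-Sinkhorn is a momentum variant of the Sinkhorn algorithm with a descent test and a parameter homotopy, introduced by Chen and Xu. Its known global rate is not accelerated, and its accelerated estimates assume that restarts are absent or bounded in number. We remove these assumptions and leave the method unchanged. From any starting point, the dual gap is $O(k^{-2})$ with an explicit constant that involves no curvature. The gap also decays linearly with asymptotic factor at most $\exp(-\eta\mu_\star^{2/3})$, where $1-\mu_\star$ is the local factor of Sinkhorn and $\eta>0$ is absolute. The exponent improves to $1/2$ in fixed dimension, and for the fixed-parameter method with a tuned parameter. Slow instances show that no uniform linear bound for the homotopy has exponent below $2/3$.

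## 1. Introduction

Entropic regularization turns optimal transport into matrix scaling, and this has made the Sinkhorn algorithm a default solver [7]. Take positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$ with $m\ge2$, a cost matrix $C$, and $\varepsilon>0$. The problem is
$$
\min\Big\{\langle C,P\rangle+\varepsilon\sum_{i,j}P_{ij}(\log P_{ij}-1):\ P\ge0,\ P\mathbf 1=a,\ P^\top\mathbf 1=b\Big\}.
$$
Near the solution, a Sinkhorn step contracts the error by $1-\mu_\star$, where $\mu_\star$ is the spectral gap of the optimal plan [14]. This gap can be exponentially small in $1/\varepsilon$.

Chen and Xu [6] add momentum to the Sinkhorn map, restart it when a descent test fails, and lower the friction in stages. They prove three estimates for the resulting method, Acc-Sinkhorn. Globally, the dual gap $E_k$ contracts by $1-(\sqrt2-1)\mu$, where $\mu\le\mu_\star$ depends on the initial sublevel set. For a fixed parameter $\gamma\le\mu_\star$ and with restarts switched off, the local factor is $(1+\sqrt{2\gamma})^{-1}$. If the restarts per stage are bounded, the homotopy has an $O(k^{-2})$ estimate whose constant may depend on the curvature. They leave open whether the complete method has a uniform accelerated rate.

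For plain Sinkhorn, He [12] gives a global iteration bound proportional to $1/\mu_\star$. Rates of order $k^{-2}$ are known for methods based on line searches, estimate sequences, or a diameter bound [2, 8, 11, 15]. The dependence $\sqrt{\mu_\star}$ is reached locally by overrelaxation [22] and by the method of Gao et al. [10] when they are tuned to $\mu_\star$, and restart schemes that estimate the curvature achieve comparable rates [9]. We do not improve the bounds for those methods. Our subject is Acc-Sinkhorn itself, where the difficulty lies in the restart test.

That test is a version of the function-value rule of O'Donoghue and Candès [18]; see also [13]. Such rules are effective but hard to analyze. Linear convergence is known for speed and gradient restarts [21, 4] and for a restarted frictionless flow [20]. Gradient restart is known to preserve the $k^{-2}$ rate in one dimension [17], and Bao et al. [5] study when it never occurs. We know of no earlier accelerated bound for a function-value test on a nonquadratic objective in arbitrary dimension.

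Write $\operatorname{osc}$ for the largest entry minus the smallest, and put
$$
R=1+\operatorname{osc}(C)/\varepsilon+\sqrt{E_0},\qquad b_{\min}=\min_jb_j .
$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\eta$ denotes a positive absolute constant that may change from line to line. We prove the following.

1. From every starting point, the homotopy satisfies $E_k\lesssim R^4/(b_{\min}k^2)$ for all $k\ge1$ (Theorem 4.1). The bound needs no hypothesis on restarts and is polynomial in $1/\varepsilon$. This gives the uniform accelerated rate asked for in [6].
2. With restarts enabled, the fixed-parameter method has asymptotic factor at most $\exp(-\eta\sqrt\gamma)$ from every starting point, for all $\gamma\le\mu_\star$ (Theorem 4.4).
3. From every starting point, the parameter-free homotopy has asymptotic factor at most $\exp(-\eta\max\{\mu_\star^{2/3},m^{-3/2}\mu_\star^{1/2}\})$ (Theorem 4.5). It is therefore faster than Sinkhorn by a power of $1/\mu_\star$.
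4. No linear bound for the homotopy with a polynomial prefactor has exponent below $2/3$ (Theorem 4.6).

The main tool is a second-order energy that loses a fixed fraction at a restart. Section 2 collects estimates for the reduced dual, and Section 3 recalls the method and introduces this energy. Section 4 states the four theorems and proves the first two. The appendices prove the other two.

## 2. Reduced dual and Sinkhorn geometry

### 2.1. Reduced dual and local norms

Let $\bar C=C/\varepsilon$ and, for $x\in\mathbb R^m$,
$$
u_i(x)=\log a_i-\log\sum_je^{x_j-\bar C_{ij}},\qquad P_{ij}(x)=e^{u_i(x)+x_j-\bar C_{ij}},\qquad c(x)=P(x)^\top\mathbf 1 .
$$
The reduced dual $f(x)=1-a^\top u(x)-b^\top x$ is convex, with $\nabla f=c-b$. We identify vectors that differ by a constant, so $f$ has a unique minimizer $x^\star$. The Sinkhorn direction, Sinkhorn map, gap, and residual are
$$
g(x)=\log(c(x)/b),\qquad \mathcal S(x)=x-g(x),\qquad E(x)=f(x)-f(x^\star),\qquad \kappa(x)=\operatorname{KL}(b\|c(x)).
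$$
Note that $\kappa=-b^\top g$ and $\nabla f^\top g=\kappa+\operatorname{KL}(c\|b)\ge\kappa$. We write $D_f$ for the Bregman divergence of $f$.

Let $\langle z,w\rangle_x$ be the covariance of $z$ and $w$ under $c(x)$, with norm $\|\cdot\|_x$. With $q_i=P_{i:}(x)/a_i$, set
$$
|z|_x^2=z^\top\nabla^2f(x)z=\sum_ia_i\operatorname{Var}_{q_i}(z)\le\|z\|_x^2 .
$$
The Jacobian $A(x)=\operatorname{diag}(c(x))^{-1}\nabla^2f(x)$ of $g$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$ and satisfies $\langle z,A(x)z\rangle_x=|z|_x^2$. Its eigenvalues modulo constants lie in $(0,1]$, and $I-A(x)$ is a stochastic matrix. The smallest eigenvalue of $A(x^\star)$ is $\mu_\star$.

Norms without a subscript are taken at $x^\star$. With $B=\sqrt{2/b_{\min}}$, we have $2\|z\|\le\operatorname{osc}(z)\le B\|z\|$. The next lemma is a stability estimate of the kind used by Bach [3].

**Lemma 2.1 (Stability).** Let $\operatorname{osc}(x'-x)\le\delta$. Then $\|z\|_{x'}^2/\|z\|_x^2$ and $|z|_{x'}^2/|z|_x^2$ lie in $[e^{-\delta},e^\delta]$. If $\delta\le1$, then $\|(A(x')-A(x))z\|_x\lesssim\delta|z|_x$.

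*Proof.* Each entry of $q_i$ and $c$ changes by a factor in $[e^{-\delta},e^\delta]$. A variance is a minimum of weighted sums of squares, which gives the first claim. Write $H,H'$ for the two Hessians and $D,D'$ for the two matrices $\operatorname{diag}(c)$. Then
$$
A(x')z-A(x)z=D^{-1}(H'-H)z+(I-D'D^{-1})A(x')z .
$$
The first term is bounded using $|w^\top(H'-H)z|\le(e^\delta-1)|w|_x|z|_x$. The second is bounded using $\|A(x')z\|_{x'}\le|z|_{x'}$. ∎

### 2.2. Gap and residual

**Lemma 2.2.** Let $E(x)\le E_0$, and abbreviate $g=g(x)$, $\kappa=\kappa(x)$, $E=E(x)$.

(a) If $x'=\mathcal S(x)+p$, then $E(x')-\kappa(x')\le E-\kappa+\nabla f(x')^\top(p-g(x'))$. In particular, $0\le E(\mathcal S(x))\le E-\kappa$.

(b) $E^2\le2R^2\kappa$.

(c) $|\nabla f(x)^\top z-\langle g,z\rangle|\le\kappa\operatorname{osc}(z)$ for all $z$.

(d) If $\kappa\le b_{\min}/10$, then $\operatorname{osc}(g)\le1$. If $\operatorname{osc}(g)\le1$, then
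$$
\kappa\asymp\|g\|^2,\qquad|\nabla f(x)^\top z|\lesssim\|g\|\|z\|,\qquad\|x-x^\star\|\le R,\qquad E\lesssim e^{4R}\kappa .
$$

*Proof.* (a) We have $D_f(x,x')=\operatorname{KL}(P(x')\|P(x))\ge c(x')^\top(g(x')-g)$. Insert this into $f(x)-f(x')=\nabla f(x')^\top(g-p)+D_f(x,x')$.

(b) We argue as in [8]. The convex function $(u,v)\mapsto\sum e^{u_i+v_j-\bar C_{ij}}-a^\top u-b^\top v$ has minimum $f(x^\star)$, and it equals $f(x)-\kappa$ at $(u(x),x-g)$. At that point its $v$-gradient vanishes. Its $u$-gradient sums to zero and has $\ell_1$-norm at most $\|c-b\|_1\le\sqrt{2\kappa}$. Since $\operatorname{osc}(u(x)-u(x^\star))\le2\operatorname{osc}(\bar C)$, convexity gives $E\le\kappa+\operatorname{osc}(\bar C)\sqrt{2\kappa}$. Finally, $\kappa\le\sqrt{\kappa E_0}$.

(c) The difference is $\sum_jb_j(e^{g_j}-1-g_j)(z_j-b^\top z)$. The weights $b_j(e^{g_j}-1-g_j)$ are nonnegative and sum to $\kappa$.

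(d) If each of these weights is at most $b_{\min}/10$, then $|g_j|\le1/2$. Now let $\operatorname{osc}(g)\le1$. The first two estimates follow from $\kappa=\log\sum_jb_je^{g_j-b^\top g}$ and $\sum_jb_j(e^{g_j}-1)^2\lesssim\kappa$. Since $\operatorname{osc}(\mathcal S(v)-\log b)\le\operatorname{osc}(\bar C)$ for every $v$, we have $\operatorname{osc}(x-x^\star)\le2R$.

At $x^\star$ we have $q_{ij}\ge e^{-2R}b_j$, so $\mu_\star\ge e^{-2R}$. Lemma 2.1 then gives $E\ge\frac12e^{-4R}\|x-x^\star\|^2$. Combine this with $E\le\nabla f(x)^\top(x-x^\star)\lesssim\sqrt\kappa\,\|x-x^\star\|$. ∎

## 3. Acc-Sinkhorn and its restarts

### 3.1. The method

We recall the method of [6]. Let $\sigma=\sqrt2-1$, and write $g_k,\kappa_k,E_k$ for the values at $x_k$. Given $(x_k,y_k)$ and $\alpha=\alpha_k\in(0,\sqrt2]$, form the trial point $\hat x_k=(\alpha y_k+\mathcal S(x_k))/(1+\alpha)$.

- If $f(\hat x_k)\le f(x_k)-\sigma\kappa_k$, the step is *accepted*: $x_{k+1}=\hat x_k$ and $(1+\alpha)y_{k+1}=y_k+\alpha x_{k+1}-\frac2\alpha g_{k+1}$.
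- Otherwise the method *restarts*: $x_{k+1}=y_{k+1}=\mathcal S(x_k)$.

The *fixed-parameter method* uses $\alpha=\sqrt{2\gamma}$ throughout. The *homotopy* starts from $y_0=x_0$. Its stage $s=0,1,\dots$ uses $\alpha=2^{(1-s)/2}$ and ends after $M_s=\lceil\log4/\log(1+\alpha)\rceil$ accepted steps.

A state with $y_k=x_k$ is *at rest*, and a *run* is a maximal sequence of consecutive accepted steps. A trial from rest is always accepted, so restarts are never consecutive [6, Lemma 3.1]. Hence a stage has $\asymp1/\alpha$ iterations, and for $s\ge1$ its first index satisfies $N_s\asymp1/\alpha$.

By the test and Lemma 2.2(a), every iteration satisfies
$$
E_{k+1}\le E_k-\sigma\kappa_k. \tag{3.1}
$$
This implies $E_{k+1}\le e^{-\nu}E_k$ for some $\nu>0$ depending on the instance and $x_0$ [6, Theorem 4.1].

### 3.2. Momentum form

Set $e_k=x_k-x^\star$, $d_k=\hat x_k-x_k$, and
$$
p_k=d_k+g_k=\alpha_k(y_k-\hat x_k)=\tfrac{\alpha_k}{1+\alpha_k}(y_k-x_k+g_k).
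$$
After an accepted step, substitution gives
$$
p_{k+1}=\beta_k(p_k-\theta_kg_{k+1}),\qquad d_{k+1}=\beta_k\big(d_k-(g_{k+1}-g_k)\big)-\tau_kg_{k+1}, \tag{3.2}
$$
where
$$
\beta_k=\frac{\alpha_{k+1}}{\alpha_k(1+\alpha_k)(1+\alpha_{k+1})},\qquad\theta_k=2-\alpha_k-\alpha_k^2,\qquad\tau_k=\beta_k+\frac1{1+\alpha_{k+1}} .
$$
Always $\beta_k\le1$ and $\sigma\le\tau_k\le2$, and $\tau_k\ge1$ when $\alpha_k\le1/2$.

A *mode* is a vector of an orthonormal eigenbasis of $A(x^\star)$. Let $\lambda$ be its eigenvalue and $\xi_k,\zeta_k$ the coordinates of $e_k,p_k$ along it. The linearized accepted step is
$$
\xi_{k+1}=(1-\lambda)\xi_k+\zeta_k,\qquad\zeta_{k+1}=\beta_k(\zeta_k-\theta_k\lambda\xi_{k+1}). \tag{3.3}
$$
Two consecutive accepted steps give
$$
\xi_{k+2}-\xi_{k+1}=\beta_k(1-\lambda)(\xi_{k+1}-\xi_k)-\tau_k\lambda\xi_{k+1}. \tag{3.4}
$$
The linearized test is $\sum\lambda[(1-\sigma\lambda)\xi_k^2-\xi_{k+1}^2]\ge0$, summed over modes.

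From rest with $\xi_0=1$, we have $\xi_1=1-\lambda/(1+\alpha)$. For constant $\alpha$,
$$
(1+\alpha)^k\xi_k=\frac{w_1^k+w_2^k}2+h\sum_{i<k}w_1^iw_2^{k-1-i}, \tag{3.5}
$$
where
$$
w_1w_2=1-\lambda,\qquad w_1+w_2=\frac{(1+\alpha)^2+1-(3+\alpha)\lambda}{1+\alpha},\qquad h=\frac{2\alpha+\alpha^2+(1-\alpha)\lambda}{2(1+\alpha)} .
$$

### 3.3. Energy loss at a restart

Define $\delta_k=\alpha_k+\operatorname{osc}(g_k)+\operatorname{osc}(p_k)$ and
$$
G_k=\|g_k\|_{x_k}^2-|g_k|_{x_k}^2+\tfrac12|p_k|_{x_k}^2+\|A(x_k)(g_k+p_k)\|_{x_k}^2 .
$$
In an orthonormal eigenbasis of $A(x_k)$, this is a sum of terms
$$
\Gamma(g,p)=(1-\lambda)g^2+\tfrac\lambda2p^2+\lambda^2(g+p)^2\asymp g^2+\lambda p^2 .
$$
Thus $G_k\asymp\|g_k\|_{x_k}^2+|p_k|_{x_k}^2$.

**Lemma 3.1 (Restart count).** There are absolute constants $\delta_\circ,\eta_0,C_0>0$ with the following property. Suppose that $\delta_i\le\delta_\circ$ for $j\le i<k$, and that these iterations contain $F$ restarts and $\ell$ changes of $\alpha$. Then
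$$
G_k\le G_j\exp\Big(-\eta_0F+C_0\Big(1+\ell+\sum_{i=j}^{k-1}\delta_i\Big)\Big).
$$

*Proof.* Fix $i$, and write $\delta,G,g,p,d,A$ for the quantities at $x=x_i$. Since $\operatorname{osc}(Az)\le2\operatorname{osc}(z)$, all points produced in iterations $i$ and $i+1$ lie within oscillation $O(\delta)$ of $x$. By Lemma 2.1, we may evaluate the energy with the norms and the matrix at $x$, with relative error $O(\delta)$. We may also replace $g(x'')-g(x')$ by $A(x''-x')$, with error $O(\delta)|x''-x'|_x$. In particular, $G_{i+1}\lesssim G_i$ in every case.

Suppose that iteration $i$ is accepted and $\alpha$ does not change. Put $g'=g+Ad$ and $p'=p-2g'$. By (3.2),
$$
\|g_{i+1}-g'\|_x+|p_{i+1}-p'|_x\lesssim\delta\sqrt G .
$$
In each eigendirection, expansion gives
$$
\Gamma(g,p)-\Gamma(g',p')=\lambda^2(g+p)^2+\lambda^3(1-\lambda)(p-g)^2. \tag{3.6}
$$
Hence $G_{i+1}\le(1+O(\delta))G_i$.

Suppose further that iteration $i+1$ is a restart. Then $G_{i+2}=G-\Delta+O(\delta G)$, where $\Delta$ is the sum of the terms $\Gamma(g,p)-\Gamma((1-\lambda)g',0)$. Since $\Gamma((1-\lambda)g',0)\le(1-\lambda)^2g'^2$, we have $G-\Delta\le\|g'\|_x^2$ and
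$$
\Gamma(g',p')-\Gamma((1-\lambda)g',0)\ge\lambda(1-\lambda)g'^2+\tfrac\lambda2p'^2+\lambda^2(g'+p')^2\gtrsim\lambda(g'^2+p'^2).
$$
With (3.6), this gives $\Delta\gtrsim|g'|_x^2+|p'|_x^2+\|A(g+p)\|_x^2$. Because $p=p'+2g'$ and $g=g'-2Ap+A(g+p)$, it follows that
$$
|d_i|_x^2+|d_{i+1}|_x^2\lesssim\Delta+\delta^2G. \tag{3.7}
$$

Now use the two tests. With $v=\nabla f(x_{i+1})$, acceptance and rejection give
$$
v^\top d_i\le D_f(x_i,x_{i+1}),\qquad v^\top d_{i+1}+D_f(\hat x_{i+1},x_{i+1})>-\sigma\kappa_{i+1}.
$$
Insert (3.2), and use $\beta_i\le1\le\tau_i$ and $v^\top g_{i+1}\ge\kappa_{i+1}$. The result is
$$
(1-\sigma)\kappa_{i+1}\le D_f(x_i,x_{i+1})+D_f(\hat x_{i+1},x_{i+1})+|v^\top(g_{i+1}-g_i)| .
$$
By Lemmas 2.1 and 2.2(d), the right side is $\lesssim|d_i|_x^2+|d_{i+1}|_x^2+\sqrt{\kappa_{i+1}}\,|d_i|_x$. So (3.7) gives
$$
G-\Delta\le\|g'\|_x^2\lesssim\Delta+\delta^2G .
$$
For small $\delta_\circ$ we obtain $\Delta\gtrsim G$, and therefore $G_{i+2}\le e^{-\eta_0}G_i$.

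Finally, pair each restart with the preceding step and multiply the estimates. At most $1+\ell$ restarts are not covered by the last case. ∎

## 4. Convergence

### 4.1. A uniform global rate

**Theorem 4.1 (Uniform $k^{-2}$ rate).** For every instance and every $x_0$, the homotopy satisfies
$$
E_k\lesssim\frac{R^4}{b_{\min}k^2},\qquad k\ge1 .
$$

Summing (3.1) from $\lceil k/2\rceil$ to $k$ then gives $\min_{j\le k}\kappa_j\lesssim R^4/(b_{\min}k^3)$ for the stopping criterion used in [6].

The proof uses the Lyapunov function of [6, Appendix A] with its metric frozen at the solution:
$$
\mathcal H_k=E_k-\kappa_k+\tfrac14\|z_k\|^2,\qquad z_k=\alpha_k(y_k-x^\star).
$$
Lowering $\alpha$ does not increase it. By (3.1),
$$
E_{k+1}\le(1-\sigma)E_k+\sigma\mathcal H_k. \tag{4.1}
$$

**Lemma 4.2 (One-step estimate).** With $\alpha=\alpha_k$, an accepted step satisfies
$$
(1+\alpha)\mathcal H_{k+1}\le\mathcal H_k+\kappa_{k+1}\operatorname{osc}(z_k-g_{k+1})+\alpha^3\|e_{k+1}\|^2 .
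$$
A restart satisfies $E_{k+1}\le\mathcal H_k$ and $\mathcal H_{k+1}\le E_{k+1}+\alpha^2\|e_{k+1}\|^2$.

*Proof.* We may assume $\alpha_{k+1}=\alpha$. For an accepted step,
$$
z_k=p_k+\alpha e_{k+1},\qquad(1+\alpha)z_{k+1}=z_k-2g_{k+1}+\alpha^2e_{k+1}. \tag{4.2}
$$
Convexity of the squared norm gives $(1+\alpha)\|z_{k+1}\|^2\le\|z_k-2g_{k+1}\|^2+\alpha^3\|e_{k+1}\|^2$. Combine this with Lemma 2.2(a) and $E_{k+1}\le\nabla f(x_{k+1})^\top e_{k+1}$ to get
$$
(1+\alpha)\mathcal H_{k+1}\le\mathcal H_k+\nabla f(x_{k+1})^\top(z_k-g_{k+1})-\langle g_{k+1},z_k-g_{k+1}\rangle+\alpha^3\|e_{k+1}\|^2 .
$$
Now apply Lemma 2.2(c). For a restart, use Lemma 2.2(a) and $z_{k+1}=\alpha e_{k+1}$. ∎

**Lemma 4.3 (Stage estimate).** There is an absolute $\eta_1>0$ with the following property. Let iteration $j$ belong to stage $s$, with parameter $\alpha$, and suppose that
$$
\max\{E_j,\mathcal H_j\}\le U,\qquad B\sqrt U\le\eta_1,\qquad\alpha R^2B\le\eta_1\sqrt U .
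$$
For $j\le k\le N_{s+1}$, let $t$ count the accepted steps among iterations $j,\dots,k-1$. Then $\mathcal H_k\le((1+\alpha)^{-t}+\frac18)U$.

*Proof.* We use induction on $k$, so assume $\mathcal H_i\le2U$ for $j\le i<k$. Since $\kappa_i\le E_i\le U$, Lemma 2.2(d) applies at all $i\ge j$. For $j\le i<k$ we obtain
$$
\|e_i\|\le R,\qquad\|g_i\|+\|z_i\|+\|p_i\|\lesssim\sqrt U,\qquad\delta_i\lesssim B\sqrt U,\qquad G_i\lesssim U .
$$

Call a restart $i\in[j,k)$ *large* if $E_{i+1}>U/32$. The large restarts precede the others. After the last one, $G_{i+1}\gtrsim\kappa_{i+1}\gtrsim e^{-4R}U$. The stage has $\lesssim1/\alpha$ iterations, so Lemma 3.1 bounds the number of large restarts by $F\lesssim R+B\sqrt U/\alpha$.

By (3.1), $\sum_{i\ge j}\kappa_i\lesssim U$. The additive terms of Lemma 4.2, over all accepted steps and large restarts, therefore total
$$
\lesssim U\cdot B\sqrt U+\alpha^2R^2+F\alpha^2R^2\lesssim\eta_1U .
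$$
This is at most $U/16$ if $\eta_1$ is small. A restart that is not large gives $\mathcal H_{i+1}\le U/32+\alpha^2R^2\le U/16$. Iterate Lemma 4.2 from the last such restart, or from $j$ if there is none. ∎

*Proof of Theorem 4.1.* By (3.1) and Lemma 2.2(b), $E_k\lesssim R^2/k$. Let $s_0$ be the first stage whose parameter $\bar\alpha$ satisfies $\bar\alpha R^2B^2\le\eta$, with $\eta$ small. Throughout this stage $E_k\lesssim R^2\bar\alpha$, so Lemma 2.2(d) applies.

We claim that some $j$ in this stage has $\|z_j\|^2\lesssim R^2\bar\alpha$. If the stage contains a restart, the next index works. Otherwise (4.2) gives $e_{k+1}-e_k=z_k-\bar\alpha e_{k+1}-g_k$, so $\|z_k\|\lesssim R$ throughout the stage. It also gives
$$
\langle z_{k+1},e_{k+1}\rangle-\langle z_k,e_k\rangle\ge\|z_k\|^2-O(R)\big(\bar\alpha R+\|g_k\|+\|g_{k+1}\|\big).
$$
Over the stage, $\sum\|g_k\|\lesssim(\bar\alpha^{-1}\sum\kappa_k)^{1/2}\lesssim R$. Summation yields $\sum\|z_k\|^2\lesssim R^2$, which proves the claim.

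Apply Lemma 4.3 at $j$ with $U\asymp R^2\bar\alpha$. For small $\eta$, its hypotheses hold, and they hold again at $N_{s_0+1}$ with $U$ doubled.

Now suppose that the hypotheses hold at $j=N_s$. Since $(1+\alpha)^{-M_s}\le1/4$ and $\alpha$ is small, $\mathcal H_k\le0.4\,U$ for $N_{s+1}-10\le k\le N_{s+1}$. Then (4.1) gives $E_{N_{s+1}}\le U/2$. As $\alpha^2$ is also halved, the hypotheses hold at $N_{s+1}$ with $U/2$.

By induction, every stage $s>s_0$ satisfies
$$
E_k\lesssim R^2\alpha^2/\bar\alpha\lesssim R^4B^2/k^2 .
$$
The earlier indices have $k\lesssim R^2B^2$, and there the bound follows from $E_k\lesssim R^2/k$. ∎

### 4.2. Global acceleration for a fixed parameter

We use the local result [6, Theorem 4.2]. If $\gamma\le\mu_\star$ and $\rho\in((1+\alpha)^{-1},1)$, then near $(x^\star,x^\star)$ the iteration without restarts reduces the distance of $(x_k,y_k)$ to this point by a factor $O(\rho^k)$. In the next proof, $O(\cdot)$ may depend on the instance, on $\gamma$, and on the starting point.

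**Theorem 4.4 (Fixed parameter).** Let $0<\gamma\le\mu_\star$. From every $(x_0,y_0)$, the fixed-parameter method with restarts satisfies
$$
\limsup_{k\to\infty}E_k^{1/k}\le\exp(-\eta\sqrt\gamma).
$$

*Proof.* Since $\kappa_k\ge(\mu_\star-o(1))E_k$, inequality (3.1) suffices when $\alpha$ exceeds any given absolute constant. So let $\alpha$ be small. If there are finitely many restarts, then $(x_k,y_k)\to(x^\star,x^\star)$ and the local result applies. Assume that there are infinitely many.

In (3.5), the polynomial with roots $w_1,w_2$ takes the value $(2\lambda-\alpha^2)/(1+\alpha)\ge0$ at $1$ and a positive value at $-1$. As $0\le w_1w_2<1$, the moduli $r_i=|w_i|$ are at most $1$. Also $0\le h\le\alpha+(1-r_1r_2)/2$. Hence $(1+\alpha)^t|\xi_t|\le\psi_t+\alpha t$, where
$$
\psi_t=\frac{r_1^t+r_2^t}2+\frac{1-r_1r_2}2\sum_{i<t}r_1^ir_2^{t-1-i}.
$$
We have $\psi_0=1$ and $\psi_{t+1}-r_1\psi_t=r_2^t(1-r_1)(1+r_2)/2\le1-r_1$, so $\psi_t\le1$. Thus
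$$
|\xi_t|\le(1+\alpha t)(1+\alpha)^{-t}.
$$

Fix an absolute $\epsilon>0$ and let $\alpha\le\epsilon/2$. Then any $t\ge\epsilon/\alpha$ accepted steps from a sufficiently late rest state reduce $E$ by a factor $e^{-\eta\alpha t}$, with $\eta$ depending only on $\epsilon$. For large $t$ this follows from the local result. For the finitely many other $t$ it follows from the last display by linearization.

Let $F$ count the restarts before iteration $k$. The sequences $g_k$ and $p_k$ tend to zero geometrically, so Lemma 3.1 gives $E_k\le O(1)e^{C_0\alpha k-\eta_0F}$. If $\eta_0F\ge2C_0\alpha k$, this is the required bound.

Otherwise, for small $\epsilon$, the restarts and the runs shorter than $\epsilon/\alpha$ occupy at most $k/2+O(1)$ of the first $k$ iterations. The remaining runs give $E_k\le O(1)e^{-\eta\alpha k/2}$. ∎

### 4.3. Linear rates for the homotopy

The friction of the homotopy tends to zero, so any linear acceleration must come from the restarts.

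**Theorem 4.5 (Accelerated linear rate).** For every instance and every $x_0$, the homotopy satisfies
$$
\limsup_{k\to\infty}E_k^{1/k}\le\exp\Big(-\eta\max\big\{\mu_\star^{2/3},\ m^{-3/2}\mu_\star^{1/2}\big\}\Big).
$$

Appendix A shows that a run can be long only if modes with large eigenvalues hide the oscillation of the others. Those modes decay, after which restarts recur and Lemma 3.1 applies. Appendix B uses the same effect to slow the method down.

**Theorem 4.6 (Slow instances).** For every large $K$ there is an instance with uniform marginals,
$$
n=m\le K,\qquad\operatorname{osc}(\bar C)\lesssim\log K,\qquad\mu_\star\gtrsim K^{-3/2}(\log K)^{-6},
$$
and there are starting points arbitrarily close to $x^\star$, for which the homotopy has $E_K\ge e^{-O(\log^2K)}E_0>0$.

Consequently, a bound $E_k\le(2mR/\mu_\star)^{O(1)}\exp(-\eta\mu_\star^{\,t}k)E_0$ valid for all instances requires $t\ge2/3$.

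## 5. Conclusion

Acc-Sinkhorn is accelerated without any assumption on its restarts. The homotopy has a uniform $k^{-2}$ rate, and its asymptotic linear rate beats that of Sinkhorn by a power of the spectral gap. A uniform linear rate of order $\sqrt{\mu_\star}$ is impossible for this method.

Theorem 4.5 is asymptotic and Theorem 4.6 concerns a finite horizon. We have therefore not shown that $2/3$ is the exact asymptotic exponent, nor that Theorem 4.5 holds with a polynomial prefactor. The best powers of $R$ and $b_{\min}$ in Theorem 4.1 are also unknown.

## Appendix A. The linear rate of the homotopy

### A.1. Monotone trajectories

Call (3.3) with $\beta=1$ and $\theta=2$ the *free* recurrence. Consider at most $m$ nonzero solutions with eigenvalues in $(0,1/2]$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues, and put $\Phi_k=\sum\lambda\xi_k^2$. Given an integer $T$, we define two types of trajectory.

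- *Type R* models a run from rest. All $\zeta_0$ vanish, and $\Phi_k$ is nonincreasing for $1\le k\le T$.
- *Type B* models a stage boundary. Each momentum is multiplied by $2^{-1/2}$ on arrival at $k=0$, and $\Phi_k$ is nonincreasing for $-T\le k\le0$ and for $1\le k\le T$.

Part (a) below uses test functions in the spirit of Logan's work on high-pass signals [16]. Part (b) uses the elliptical potential argument; see [1].

**Lemma A.1.** There is an absolute $C_1$ such that the following hold.

(a) If $T\ge C_1\lambda_-^{-1/2}$, then $\lambda_+\gtrsim\lambda_-^{2/3}$ for type R and $\lambda_+\gtrsim\lambda_-^{3/4}$ for type B.

(b) If $T\ge C_1m\lambda_-^{-1/2}$, then $\lambda_+\gtrsim m^{-3/2}\lambda_-^{1/2}$ for both types.

*Proof.* Decrease $T$ to the smallest admissible integer. We may assume $\epsilon:=\lambda_+T\le1$, since otherwise the conclusions hold.

Put $\omega=\sqrt{2\lambda}$, $X=\xi_0$, and $V=\zeta_0/\omega$, where $\zeta_0$ is the momentum used for $k\ge0$. Normalize so that $\sum\lambda(X^2+V^2)=1$. For $t\ge0$ define
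$$
\Phi(t)=\sum\lambda(X\cos\omega t+V\sin\omega t)^2=\sum\tfrac\lambda2\big[X^2+V^2+(X^2-V^2)\cos2\omega t+2XV\sin2\omega t\big].
$$
For $t<0$, replace $V$ by $\sqrt2V$.

The free recurrence has roots $\sqrt{1-\lambda}\,e^{\pm i\vartheta}$ with $\vartheta=\omega+O(\lambda^{3/2})$. Its solution is $(1-\lambda)^{k/2}(X\cos k\vartheta+V'\sin k\vartheta)$ with $V'=V+O(\omega)(|X|+|V|)$. As $\omega\lesssim\lambda T$, we get $|\Phi(t)-\Phi_k|\lesssim\epsilon$ whenever $|t-k|\le1$ and $|k|\le T$. Thus $\Phi$ is within $O(\epsilon)$ of a nonincreasing function on $[0,T]$, and for type B also on $[-T,0]$.

For smooth $\varphi\ge0$ with $\varphi(0)=\varphi(1)=0$, integration by parts gives
$$
\pm\int_0^1\varphi'(s)\Phi(\pm Ts)\,ds\ge-O(\epsilon)\|\varphi'\|_\infty, \tag{A.1}
$$
where the lower sign is available for type B.

(a) Fix a smooth $\chi\ge0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $y=2\omega T\ge C_1$.

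For type B, take $\varphi=s^2\chi$. Then $\int\varphi'e^{iys}ds=-2y^{-2}+O(y^{-3})$, so
$$
\int_0^1\varphi'(s)\big[\Phi(Ts)-\tfrac34\Phi(-Ts)\big]ds=-\sum\frac\lambda{y^2}\Big[\frac{X^2}4+\frac{V^2}2+O\Big(\frac{X^2+V^2}y\Big)\Big].
$$
For large $C_1$, (A.1) gives $1/(\lambda_+T^2)\lesssim\lambda_+T$. This is $\lambda_+\gtrsim\lambda_-^{3/4}$.

For type R, let $L$ be the largest $y$ and take $\varphi=\chi\cdot(s^2+s-(1-e^{-Ls})/L)\ge0$. The function $\varphi-e^{-Ls}/L$ equals $s^2+s-1/L$ near $0$, and its first four derivatives are integrable uniformly in $L\ge1$. Hence
$$
\int_0^\infty\varphi'(s)\cos ys\,ds=-\frac2{y^2}+O(y^{-3})-\frac L{L^2+y^2}\le-\frac1{2L}.
$$
Since $V=0$ and $\|\varphi'\|_\infty\lesssim1$, (A.1) gives $1/(\sqrt{\lambda_+}\,T)\lesssim\lambda_+T$. This is $\lambda_+\gtrsim\lambda_-^{2/3}$.

(b) Let $Y_\pm(t)$ be the oscillating part of $\Phi(\pm t)$. For type R, $Y_+(0)=1/2$. For type B, $3Y_+(0)-2Y_-(0)=1/2$. In both cases we find a function $Y$ that is within $O(\epsilon)$ of a monotone function on $[0,T]$ and satisfies
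$$
Y(t)=\sum_{j=1}^{2m}h_je^{i\nu_jt},\qquad\sum|h_j|\le1,\qquad|\nu_j|\ge\lambda_-^{1/2},\qquad|Y(0)|\ge\tfrac1{10}.
$$

Put $\bar t=\lambda_-^{-1/2}$ and $N=\lfloor T/(2\bar t)\rfloor\asymp C_1m$. The integral of $Y$ over any interval is $O(\bar t)$. Comparing $Y(l\bar t)$ with the averages over $[0,l\bar t]$ and $[l\bar t,2l\bar t]$ gives $|Y(l\bar t)|\lesssim\epsilon+1/l$ for $1\le l\le N$.

Write $Y(l\bar t)=w^*v_l$ with $v_l=(|h_j|^{1/2}e^{i\nu_jl\bar t})_j$ and $\|w\|_2\le1$. Let $W_l=I+\sum_{i=1}^lv_iv_i^*$ and $\rho_l=v_0^*W_l^{-1}v_0$, which is nonincreasing in $l$. A diagonal unitary matrix maps each $v_i$ to $v_{i+1}$, so $\det W_{l+1}=(1+\rho_l)\det W_l$. Hence
$$
(1+\rho_N)^N\le\det W_N\le\Big(1+\frac N{2m}\Big)^{2m}.
$$
So $\rho_N\to0$ as $C_1\to\infty$, uniformly in $m$. By Cauchy–Schwarz,
$$
|Y(0)|^2\le\rho_N\,w^*W_Nw\lesssim\rho_N(1+N\epsilon^2).
$$
For large $C_1$ this forces $N\epsilon^2\ge1$, which is the claim. ∎

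### A.2. Proof of Theorem 4.5

Here $O(\cdot)$ may depend on the instance and $x_0$. We assume $E_k>0$ for all $k$.

Let $\Lambda=\eta_2\max\{\mu_\star^{2/3},m^{-3/2}\mu_\star^{1/2}\}$, with $\eta_2$ small and absolute. Take $T=\lceil C_1\mu_\star^{-1/2}\rceil$ if the first term is the larger, and $T=\lceil C_1m\mu_\star^{-1/2}\rceil$ otherwise. Then $\Lambda\le1/T$. For eigenvalues in $[\mu_\star,\Lambda]$, Lemma A.1 gives two facts.

- **(P1)** There is no trajectory of type R.
- **(P2)** There are no two trajectories of type B such that every eigenvalue of the second is at most every eigenvalue of the first.

For (P2) in the first case, two applications of part (a) would give $\Lambda\gtrsim\mu_\star^{9/16}$, which is false for small $\eta_2$.

*Step 1: the time window.* Call an accepted step, together with the restart that may follow it, a *move*. From now on we index states by moves, which changes time by a factor of at most two.

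Before an accepted step, $\|p_j\|=O(\sqrt{E_j})$, so $G_j$ and $E_j$ agree up to factors $O(1)$. Up to move $j$, both $\sum\delta_i$ and the number of stages are $O(\log j)$. For large $i<j$, Lemma 3.1 therefore gives
$$
E_j\le j^{O(1)}e^{-\eta_0F(i,j)}E_i, \tag{A.2}
$$
where $F(i,j)$ counts the restarts in between.

Let $r=\liminf j^{-1}\log(1/E_j)\ge\nu>0$. Suppose that $r<\eta_3\Lambda$ for a small absolute $\eta_3$; we derive a contradiction. Let $J\to\infty$ along a sequence with $E_J=e^{-rJ+o(J)}$.

Stage $s$ starts at move $M_0+\dots+M_{s-1}$, which is asymptotic to a constant times $2^{s/2}$. Along a subsequence, two consecutive stage starts $J',J''$ therefore satisfy
$$
J'/J\to t_1\in[\tfrac12,\tfrac1{\sqrt2}),\qquad J''/J\to t_2=\sqrt2\,t_1<1 .
$$
Put $t_3=(1+t_2)/2$. Choose $t_0<t_1$ with $2rt_0>r-\nu(1-t_3)$, and let $I=[t_0J,t_3J]$.

Call a quantity *negligible* if its modulus is at most $e^{-rt_0J+o(J)}$. For $j\in I$, the gap $E_j$ is negligible, while $E_j\ge e^{\nu(1-t_3)J}E_J$. So negligible quantities are $o(\sqrt{E_j})$, uniformly on $I$. Each move obeys its linearization up to an error $O(E_j)$.

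*Step 2: modes with $\Lambda<\lambda\le0.99$ are negligible on $I$.* For $\lambda\le1/2$, use the positive definite form
$$
Q=\zeta^2+\lambda\xi\zeta+2\lambda(1-\lambda)\xi^2 .
$$
A free step multiplies $Q$ by exactly $1-\lambda$. For $1/2<\lambda\le0.99$, use $Q=\Gamma(\lambda\xi,\zeta)$. By (3.6), a free step multiplies it by at most $1-\eta$. The free restart $(\xi,\zeta)\mapsto((1-\lambda)\xi,0)$ increases neither form.

Friction and stage changes cost a total factor $J^{O(1)}$. Variation of constants gives
$$
\sqrt{Q_j}\le J^{O(1)}\sum_{i<j}e^{-\eta\Lambda(j-i)}E_i\le e^{-rj+o(J)} .
$$

*Step 3: modes with $\lambda>0.99$ work against the test.* Let $\xi_j^+$ be the coordinate just after accepted step $j$. If move $j$ does not start from rest, (3.4) gives
$$
\xi_j^+=-s_j\xi_j-s_j'\xi_{j-1}+O(E_{j-1}),\qquad0\le s_j'\le1-\lambda .
$$
For large $j$ we have $s_j\ge0.96$, except at a stage start, where $s_j\ge0.6$.

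Set $\rho_j=1-\lambda/(1+\alpha_j)>1-\lambda$ at rest, and $\rho_j=-s_j-s_j'/\rho_{j-1}$ otherwise. Start this recursion with $\rho=-1$ at a large fixed index. By induction, $\rho_j\le-0.5$ away from rest. Moreover $\rho_j\le-0.9$ at every *regular* move, meaning one that neither starts from rest nor starts a stage.

The defect $\epsilon_j=\xi_j^+-\rho_j\xi_j$ is $O(E_j)$ at rest. Otherwise it satisfies
$$
\epsilon_j=(s_j'/\rho_{j-1})\epsilon_{j-1}+O(E_{j-1}).
$$
The multiplier has modulus at most $1$ in the second step of a run and at most $0.02$ later. So $\epsilon_j$ is negligible on $I$.

Let $\Phi_j$ and $\Psi_j$ be the sums of $\lambda\xi_j^2$ over $\lambda\le\Lambda$ and over $\lambda>0.99$. By Step 2, $2E_j=(1+o(1))(\Phi_j+\Psi_j)$ on $I$. At a regular move in $I$, the test and the bound $1-0.99\sigma<0.6$ give $\Phi_j^++0.2\,\Psi_j\le\Phi_j+o(E_j)$. Hence
$$
\Phi_j^+\le(1+o(1))\Phi_j,\qquad E_j=O(\Phi_j). \tag{A.3}
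$$

*Step 4: limits of the low modes.* Consider a move in $I$ followed by a stretch without restarts. By (A.3), negligible errors are $o(1)$ relative to the state of the modes with $\lambda\le\Lambda$. Normalize that state and pass to a subsequence. Since $\alpha\to0$, the limit on bounded time intervals is a nonzero free trajectory, with the momentum multiplied by $2^{-1/2}$ at a stage start. Its $\Phi$ does not increase at regular moves. We use such limits three times.

First, for large $J$ a restart occurs in $[J'-T-1,J''+T]$. Otherwise the limits at $J'$ and $J''$ are both of type B. Between these times, $Q^{1/2}$ for a low mode is multiplied by $(1-\lambda)^{(J''-J')/2}$, up to bounded factors and a negligible error. So an eigenvalue larger than one present at $J'$ is absent at $J''$. This contradicts (P2).

Second, runs that start from rest in $[J'-T,J''+T+1]$ have bounded length. Otherwise the limit is an infinite trajectory from rest, with at most one stage change and with $\Phi$ eventually nonincreasing. Its modes with a common eigenvalue are proportional. If $\lambda$ is the smallest eigenvalue present, then
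$$
\Phi_k=(1-\lambda)^k\big(h\cos^2(k\vartheta+\phi)+o(1)\big),\qquad h>0,\quad\vartheta\asymp\sqrt\lambda .
$$
In every period the squared cosine rises from below $\vartheta^2$ to above $1/2$, while $(1-\lambda)^{\pi/\vartheta}\ge1/2$. This contradicts monotonicity. It follows that some run starts from rest in $[J'',J''+O(1)]$.

Third, no stage starts in $(J'',t_3J]$. By (P1), for large $J$ every run that starts from rest in $[J'',t_3J-T-1]$ ends within $T+1$ moves. Thus
$$
F(J'',\lfloor t_3J\rfloor)\ge\frac{(t_3-t_2)J}{T+1}-o(J).
$$
Now (A.2) gives
$$
r\ge rt_2+\frac{\eta_0(1-t_2)}{2(T+1)} .
$$
Hence $r\ge\eta_0/(4T)\ge\eta_0\Lambda/4$, a contradiction. ∎

## Appendix B. Slow instances

This appendix proves Theorem 4.6. Constants are absolute, and
$$
L=\log K,\qquad\omega_-=K^{-3/4}L^{-3},\qquad\Omega=K^{-1/2}L^{-2},\qquad\omega_+=K^{-1/2}L^{-1}.
$$

### B.1. Reduction to the linearized method

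Any list $0<\lambda_1\le\dots\le\lambda_{m-1}<1$ occurs as the spectrum of $A(x^\star)$, by a classical construction (compare [19]). Put $s_0=1$, $s_l=\sqrt{1-\lambda_l}$, and $s_m=0$. Let $\Pi_l$ keep the first $l$ coordinates and average the rest.

The matrix $S=\sum_{l<m}(s_l-s_{l+1})\Pi_l$ is symmetric and doubly stochastic. Its eigenvalues are $s_0,\dots,s_{m-1}$, and its entries are at least $\lambda_1/(2m)$. With uniform marginals and $\bar C=-\log S$ entrywise, we have $x^\star=0$ and $A(x^\star)=I-S^2$.

It therefore suffices to construct a slow orbit of the linearized method in which every test holds or fails strictly. Scaling its initial vector toward zero transfers the first $K$ iterations to the actual method.

### B.2. A run of prescribed length

Let $\xi_k(\lambda)$ solve (3.4) from rest with $\xi_0=1$. By induction, if $\xi_0,\dots,\xi_k\ge0$, then
$$
\sigma\lambda\xi_k\le\xi_k-\xi_{k+1}\le(2k+1)\lambda. \tag{B.1}
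$$
In particular, $\xi_k\ge1-\lambda k^2$ when $\lambda k^2\le1$.

Consider a stage with large $M=M_s$, so that $\alpha M\le1.4$. For small $\lambda\ge2/M^2$, formula (3.5) becomes
$$
\xi_k=\Big(\frac{\sqrt{1-\lambda}}{1+\alpha}\Big)^k\frac{\cos(k\vartheta-\phi)}{\cos\phi},\qquad\tan\phi=\frac h{\sqrt{1-\lambda}\,\sin\vartheta}. \tag{B.2}
$$
Here $\vartheta\asymp\sqrt\lambda$, $0<\phi<\pi/2$, and $\cos\phi\gtrsim1$. If $\alpha/\vartheta$ is small, expansion gives
$$
\lambda=\tfrac12\vartheta^2+O(\alpha^2+\vartheta^4),\qquad\phi=\frac\alpha\vartheta+\frac\vartheta4+O\Big(\frac{\alpha^2}{\vartheta^2}+\vartheta^3\Big). \tag{B.3}
$$

A *block* of length $t$ is a list of zeros of $\lambda\mapsto\xi_t(\lambda)$, together with initial coordinates. We normalize its energy $\sum\lambda\xi_0^2$ to $1$, and require that its first $t$ linearized tests hold with slack at least $K^{-O(1)}$. Since $\xi_{t+1}=-\beta(1-\lambda)\xi_{t-1}$, the next test fails with slack $K^{-O(1)}$. The restart then leaves all these modes at zero.

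**Lemma B.1 (Blocks).** Let $M\lesssim K$ be large and $M/3\le t\le2M/3$. There is a block of length $t$ with one eigenvalue $\lambda\asymp M^{-2}$, for which $t\vartheta<\pi$. If $M\omega_-$ exceeds a large constant, there is also a block with $O(M\omega_+)$ eigenvalues, all satisfying $\omega_-^2\lesssim\lambda\le\omega_+^2$.

*Proof.* For the first claim, take the smallest $\lambda>0$ at which one of $\xi_1,\dots,\xi_t$ vanishes. A zero at $k<t$ would make $\xi_{k+1}$ negative, so the zero is at $t$. By (B.1) and (B.2), $t^{-2}\le\lambda\lesssim t^{-2}$ and $t\vartheta-\phi=\pi/2$. Also $\xi_k\ge\xi_{t-1}\gtrsim1/K$ for $k<t$, so (B.1) gives the slack.

For the second claim, put $t'=t-\frac14$ and $\omega_j=(j+\frac12)\pi/t'$. For each $\omega_j\in[\omega_-,\omega_+]$, (B.3) and the intermediate value theorem give a zero $\lambda_j$ of $\xi_t$ with
$$
t'(\vartheta_j-\omega_j)=\alpha/\omega_j+O(\alpha^2/\omega_j^2+\omega_j^3).
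$$
Let $\beta=(1+\alpha)^{-2}$ and $q=t-k$. Before normalization, choose the coordinates so that mode $j$ has energy
$$
e^{-\omega_j^2/\Omega^2}\beta^k(1-\lambda_j)^k\sin^2q\vartheta_j
$$
at step $k$. The slack of test $k<t$ is at least $\beta^kZ$, where
$$
Z=\sum_je^{-\omega_j^2/\Omega^2}(1-\lambda_j)^{k+1}\big[(1-\beta)\sin^2q\vartheta_j+\beta\sin\vartheta_j\sin q'\vartheta_j\big],\qquad q'=2q-1 .
$$

If $q\le1/(2\omega_+)$, all terms are positive, and those with $\omega_j\asymp\Omega$ give the slack. If $k\le1/(2\omega_+)$, the slack follows from (B.1).

In the remaining range, put $v=\Omega^{-2}+(k+1)/2\asymp\Omega^{-2}$. Since $\alpha t\asymp1$, the expansions above give
$$
Z=\sum_je^{-v\omega_j^2}\Big[\omega_j\sin q'\omega_j+\alpha+\alpha\Big(\frac{q'}{t'}-1\Big)\cos q'\omega_j+O\Big(\frac{\alpha^2}{\omega_j}+\omega_j^3\Big)\Big].
$$
The error terms total $O(\alpha L+K\Omega^4)$. Extending the main sum to all $j\ge0$ changes it by $O(K\omega_-^2+K^2e^{-L^2})$. Both quantities are $o(\Omega L^{-2})$.

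Let $\Theta(y)=\sum_{j\ge0}e^{-v\omega_j^2}\cos((2j+1)y)$. This is a positive multiple of $H(y)-H(\pi-y)$, where $H$ is a heat kernel on the circle and so decreases on $[0,\pi]$. Hence $\Theta$ decreases on $[0,\pi]$, and $\Theta(\pi-y)=-\Theta(y)$.

At $y=\pi q'/(2t')$, the extended sum equals
$$
-\frac\pi{2t'}\Theta'(y)+\alpha\Theta(0)+\alpha\Big(\frac{q'}{t'}-1\Big)\Theta(y)\ge\alpha\big(\Theta(0)-|\Theta(y)|\big).
$$
Both $y$ and $\pi-y$ exceed $y_0=\pi/(4t'\omega_+)$. The right side is therefore at least
$$
\alpha(\Theta(0)-\Theta(y_0))\gtrsim\alpha t\,\Omega(\Omega/\omega_+)^2\asymp\Omega L^{-2}.
$$
Thus $Z\gtrsim\Omega L^{-2}$. ∎

### B.3. Joining the runs

The first run covers the stages before a large absolute $s_0$. The first construction of Lemma B.1 also gives it a one-mode block. Indeed, at $\lambda=1$ the recurrence is $\xi_{k+1}=(1-\tau)\xi_k$, so some $\xi_k$ is negative, and the smallest zero lies in $(0,1)$.

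Split each later stage into two runs of lengths $t_s<M_s-t_s$. Continue through the first stage that starts after $K$ accepted steps. Use the second block of Lemma B.1 where it is available, and the first otherwise. This gives $O(L)$ runs and $O(K\omega_++L)$ eigenvalues, all $\gtrsim\omega_-^2$.

A run of length $t$ and its restart multiply a mode by $(1-\lambda)\xi_t(\lambda)$. We must keep this factor away from zero on later blocks.

**Lemma B.2 (Separation).** The lengths can be chosen so that every run satisfies $|\xi_t(\lambda)|\gtrsim1/K$ at all eigenvalues of later blocks.

*Proof.* Choose $t_s$ in decreasing order of $s$, subject to
$$
0<M_s/2-t_s\le D_s:=\min\{M_s/6,\ 1/(4\omega_+)\}.
$$
Let $\lambda$ belong to a later stage. If $\lambda\le2/M_s^2$, then $\xi_t\ge1/9$ for both lengths by (B.1).

Otherwise (B.2) applies, with $\lambda M_s\lesssim1$ and $\vartheta D_s\lesssim1$. The function $t\mapsto\cos(t\vartheta-\phi)$ has $O(1)$ zeros within distance $D_s+1$ of $M_s/2$. Excluding $O(1)$ values of $t_s$ keeps both lengths at distance at least $1/2$ from them. Then $|\xi_t|\gtrsim\vartheta\gtrsim1/K$.

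One-mode blocks contribute $O(1)$ such eigenvalues, because their eigenvalues decrease geometrically with the stage. The other blocks contribute only if $D_s\asymp1/\omega_+$, and then at most $O(K\omega_+)=o(D_s)$. So most values of $t_s$ remain available.

For an eigenvalue of the second block of the same stage,
$$
|\cos(t_s\vartheta-\phi)|=|\sin((M_s-2t_s)\vartheta)|\gtrsim1/K,
$$
because $\vartheta\le(M_s-2t_s)\vartheta\le\pi/2$.

It remains to treat the polynomial $\xi_t$ of the first run, where $t\asymp M_{s_0}$. It is at least $1/2$ for $\lambda\le1/(2t^2)$, which leaves the one-mode blocks of $O(1)$ stages. By (3.4), $|\xi_t(\lambda)|\le e^{O(t\sqrt{|\lambda|})}$ for complex $|\lambda|\le1$, and $\xi_t(0)=1$. Jensen's formula shows that $\xi_t$ has $O(1)$ zeros with $|\lambda|\lesssim t^{-2}$, uniformly in $s_0$.

Within a stage, different lengths give different one-mode eigenvalues, so these zeros exclude $O(1)$ further values of $t_s$. The remaining choices form a finite set independent of $K$, on which $|\xi_t|\gtrsim1$. ∎

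*Proof of Theorem 4.6.* Number the runs $i=1,2,\dots$ and give each block its own modes. Choose the initial vector so that, at the start of run $i$, block $i$ has its prescribed shape and energy $K^{-C_2i}$.

During run $l$, the blocks $i<l$ vanish. By Lemma B.2 and the bound $|\xi_k|\lesssim1$, a block $i>l$ has energy at most $K^{O(i-l)-C_2i}$. For a large absolute $C_2$, the sum of these energies is much smaller than the slack $K^{-O(1)-C_2l}$ of block $l$.

Every test therefore has the planned outcome, strictly. The gap is nonincreasing and there are $O(L)$ runs, so $E_K\ge K^{-O(L)}E_0$. Section B.1 realizes this orbit on an instance with the stated properties. ∎
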